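# A Short Proof of Consistency and the Variance Formula for Adjusted Logistic Propensity Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjusted logistic propensity (ALP) weighting combines a volunteer cohort with a reference survey to estimate a finite population mean. Wang, Valliant and Li showed that the estimator is root-$n$ consistent and gave its linearization variance. Their argument takes consistency from the general theory of estimating equations, expands a joint system for the mean and the propensity coefficients, and evaluates a partitioned sandwich matrix. We give a proof that needs none of these steps. When the logistic and exponential curves are replaced by their chords, the ALP error becomes exactly a regression-adjusted mean, so there is no Taylor remainder. One inequality for the chord slopes shows that the propensity equation has a solution and that the regression coefficient converges. The variance is then that of a sum of uncorrelated scalars. The proof is self-contained, allows unbounded covariates, and uses no probabilistic tool beyond the inequalities of Markov and Chebyshev.

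## 1. INTRODUCTION

Volunteer cohorts are a major source of epidemiologic data, but their members choose to take part, and an unweighted cohort mean can be far from the population mean. A common correction estimates each member's participation rate with the help of a probability survey and weights by its reciprocal. Valliant and Dever [1] estimated the rates by a weighted logistic regression on the pooled samples. Chen, Li and Wu [2] developed a pseudo-likelihood method and its large-sample theory.

Wang, Valliant and Li [3] introduced adjusted logistic propensity (ALP) weighting, which keeps the pooled regression and takes the fitted odds as the participation rate. Their main theorem gives the rate of convergence and the variance of the weighted mean. Its proof follows [2] in treating the mean and the propensity coefficients as the solution of one system of equations. For consistency of that solution it refers to [2], and through [2] to Tsiatis [4]. Beresovsky, Gershunskaya and Savitsky [5] and Leedy and Kim [6] later obtained parallel results for related estimators, also working from estimating equations for both parameters.

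In this paper, we derive the theorem of [3] from an exact identity, drawing on three older ideas. First, asymptotic equivalence to a regression estimator is familiar from calibration [7] and from nonresponse weighting with estimated probabilities [8, 9]. Second, Bach [10] analyzed logistic regression by controlling the variation of the logistic slope with the slope itself. Our chord bound and its use to locate the root are elementary counterparts of his Propositions 1 and 2. Third, the device of bounding $\rho/(1+\rho)$ to show that $\rho$ is small comes from Owen's treatment of the empirical likelihood multiplier [11]. Our contribution is to combine these ideas so that one bound handles both the propensity fit and the pseudo-weights. No result from these papers is assumed.

## 2. METHODS

### 2.1. Basic setting

We keep the setting of [3]. Each unit of the population $FP=\{1,\dots,N\}$ has a fixed outcome $y_i$ and a fixed covariate vector $x_i$, whose dimension does not depend on $N$. The target is $\mu=N^{-1}\sum_{i\in FP}y_i$. A cohort $s_c$ of size $n_c$ has membership indicators $\delta_i^{(c)}$ and participation rates $\pi_i^{(c)}=E(\delta_i^{(c)})$. All expectations are conditional on the population values. Three assumptions are made about participation.

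**A1.** The rate $\pi_i^{(c)}$ depends on $(x_i,y_i)$ only through $x_i$.

**A2.** Every $\pi_i^{(c)}$ is positive.

**A3.** For $i\ne j$, $Cov(\delta_i^{(c)},\delta_j^{(c)})=0$.

A reference survey $s_p$ of size $n_p$ has indicators $\delta_i^{(p)}$, inclusion probabilities $\pi_i^{(p)}$, and weights $d_i=1/\pi_i^{(p)}$.

For a coefficient vector $\theta$, put

$$p_i(\theta)=\operatorname{expit}(\theta^Tx_i),\qquad w_i(\theta)=\frac{1-p_i(\theta)}{p_i(\theta)}=\exp(-\theta^Tx_i).$$

Write $p_i$ and $w_i$ for their values at the true coefficient $\beta$. The ALP model is

$$\pi_i^{(c)}=\frac{p_i}{1-p_i}=\frac1{w_i}. \tag{2.1.1}$$

The estimate $\hat\beta$ is a root of

$$S(\theta)=\frac1N\Big[\sum_{i\in s_c}\{1-p_i(\theta)\}x_i-\sum_{i\in s_p}d_i\,p_i(\theta)x_i\Big], \tag{2.1.2}$$

which is the gradient of

$$\ell(\theta)=\frac1N\Big[\sum_{i\in s_c}\log p_i(\theta)+\sum_{i\in s_p}d_i\log\{1-p_i(\theta)\}\Big].$$

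The ALP estimator is

$$\hat\mu^{ALP}=\frac{\sum_{i\in s_c}w_i(\hat\beta)\,y_i}{\sum_{i\in s_c}w_i(\hat\beta)}. \tag{2.1.3}$$

### 2.2. Existing derivation by joint estimating equations

The proof in [3] stacks (2.1.2) with an equation for $\mu$. After citing consistency of the joint solution, it expands the system to first order and replaces the Jacobian by its expectation. It then inverts that partitioned matrix, computes the covariance matrix of the system, and extracts one entry of the sandwich product.

This route applies to many estimators, but a complete version needs a consistency proof and a bound on the Taylor remainder. The latter takes some care, because the weights are exponential in covariates that have only three bounded moments. The convexity method of Hjort and Pollard [12] could supply an expansion of $\hat\beta$. A separate expansion of the weighted mean would still be required.

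### 2.3. Exact regression form of the ALP estimator

The changes $p_i(\hat\beta)-p_i$ and $w_i(\hat\beta)-w_i$ each equal a chord slope times $x_i^T(\hat\beta-\beta)$. With these slopes as coefficients, the equation $S(\hat\beta)=0$ is linear in $\hat\beta-\beta$. Eliminating that vector gives

$$\hat\mu^{ALP}-\mu=\frac{N^{-1}\sum_{i\in s_c}w_i(y_i-\mu)-\tilde b^TS(\beta)}{N^{-1}\sum_{i\in s_c}w_i(\hat\beta)}, \tag{2.3.1}$$

where $\tilde b$ is a regression coefficient formed from the slopes. Since $S(\beta)$ is already of order $N^{-1/2}$, we need only convergence of $\tilde b$ and of the denominator, at any rate.

Limits are taken along a sequence of populations with $N\to\infty$. Define

$$b=\Big(\sum_{i\in FP}p_ix_ix_i^T\Big)^{-1}\sum_{i\in FP}(y_i-\mu)x_i,\qquad D=N^{-2}V_p\Big(\sum_{i\in s_p}d_ip_ix_i\Big),$$

where $V_p$ is the covariance matrix under the survey design.

**Theorem** (Wang, Valliant and Li [3]; see Appendix B for the proof). *Assume A1–A3, model (2.1.1), and C1–C5 of Appendix A. With probability tending to one, (2.1.2) has a root. For any choice of root,*

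$$\hat\mu^{ALP}-\mu=L+o_p(n_c^{-1/2})=O_p(n_c^{-1/2}), \tag{2.3.2}$$

*where $L=N^{-1}\sum_{i\in s_c}w_i(y_i-\mu)-b^TS(\beta)$ has mean zero and*

$$Var(L)=N^{-2}\sum_{i\in FP}p_i(1-2p_i)\Big\{\frac{y_i-\mu}{p_i}-b^Tx_i\Big\}^2+b^TDb. \tag{2.3.3}$$

Formula (2.3.3) is formula (2.3.9) of [3]. The notation $Var(\hat\mu^{ALP})\doteq$ used there refers to the variance of the first-order term, as equations (B.2)–(B.3) of that paper show.

## 3. DISCUSSION

The proof replaces the external consistency theorem and the Taylor expansion by a bound on chord slopes. It replaces the sandwich calculation by the variance of one scalar sum. It also establishes that $\hat\beta$ exists, and it uses only the zero covariances in A3 and C5, with no appeal to Poisson sampling or independence.

The third moment of the covariates enters only through two consequences: a bounded second moment and $\max_i\|x_i\|=o(N^{1/2})$. These can replace it in C4.

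As in [3], the theorem concerns a correctly specified propensity model and sampling fractions that do not vanish. We have not considered the scaled version of ALP or the efficiency comparison with the estimator of [2], neither of which is part of the theorem.

# Appendices

## A. Regularity Conditions

The conditions are numbered as in [3]. For a variable $r$, let

$$\Delta(r)=N^{-1}\Big(\sum_{i\in s_p}d_ir_i-\sum_{i\in FP}r_i\Big).$$

**C1** The fractions $n_c/N$ and $n_p/N$ have limits in $(0,1)$.

**C2** The ratios $N\pi_i^{(c)}/n_c$ and $N\pi_i^{(p)}/n_p$ lie between two positive constants.

**C3** The survey satisfies $\Delta(r)=O_p(n_p^{-1/2})$ for a list of variables that includes $x$ and $y$.

**C4** The population means of $y_i^2$ and $\|x_i\|^3$ are bounded, and $N^{-1}\sum_{i\in FP}p_ix_ix_i^T$ is bounded and positive definite.

**C5** For all $i$ and $j$, $Cov(\delta_i^{(c)},\delta_j^{(p)})=0$.

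Two points are implicit in [3]. Positive definiteness in C4 is uniform in $N$, so that the inverse matrix is bounded. Also, the list in C3 is not given in full. All that we use from C3 is

$$\Delta(px)=O_p(n_p^{-1/2}),\qquad \Delta\{p(1-p)xx^T\}=o_p(1). \tag{A.1}$$

The original proof relies on the same two statements. It needs the first for the order of the score, and the second to replace the Jacobian by its expectation. Appendix C shows that the theorem is false if either is omitted, so C3 has to be read as including them.

## B. Proof of Theorem

Write $\langle z_i\rangle=N^{-1}\sum_{i\in FP}z_i$, and abbreviate

$$\delta_i=\delta_i^{(c)},\quad \pi_i=\pi_i^{(c)},\quad a_i=d_i\delta_i^{(p)},\quad e_i=y_i-\mu,\quad q_i=1-p_i,\quad M=\max_i\|x_i\|.$$

The model gives $\pi_iw_i=1$ and $\pi_iq_i=p_i$. By C1 and C2, the $w_i$ are bounded and $n_c$, $n_p$, $N$ have the same order. By C4, $M=O(N^{1/3})$.

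**Step 1: Averages at the true coefficient.** For fixed scalars $z_i$, A3 gives $Var\langle\delta_iz_i\rangle\le\langle z_i^2\rangle/N$. By C4 this bound is $O(1/N)$ for $w_i$, $w_ie_i$ and the entries of $q_ix_i$. It is $O(M^2/N)=o(1)$ for the entries of $w_ie_ix_i$ and $p_iq_ix_ix_i^T$. Chebyshev's inequality and (A.1) therefore yield

$$
\begin{aligned}
U&:=\langle\delta_iw_ie_i\rangle=O_p(N^{-1/2}),\\
S&:=S(\beta)=\langle(\delta_iq_i-a_ip_i)x_i\rangle=O_p(N^{-1/2}),\\
W&:=\langle\delta_iw_i\rangle=1+o_p(1),\\
g&:=\langle\delta_iw_ie_ix_i\rangle=\langle e_ix_i\rangle+o_p(1),\\
H&:=\langle(\delta_i+a_i)p_iq_ix_ix_i^T\rangle=\langle p_ix_ix_i^T\rangle+o_p(1),
\end{aligned}\tag{B.1}
$$

and $U$ and $S$ have mean zero. Let $\lambda$ be the least eigenvalue of $H$. By C4 it exceeds a positive constant with probability tending to one, so

$$\varepsilon:=M\|S\|/\lambda=o_p(1).$$

In Steps 2 and 3 we may thus work on the event that $\lambda>0$ and $\varepsilon<1/2$.

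**Step 2: Chords.** For any vector $t$, put $\rho=M\|t\|$. Then

$$p_i(\beta+t)=p_i+k_i\,p_iq_i\,x_i^Tt,\qquad w_i(\beta+t)=w_i-l_i\,w_i\,x_i^Tt,\qquad k_i,l_i\in\Big[\frac1{1+\rho},\,e^{\rho}\Big]. \tag{B.2}$$

Indeed, both $f(\eta)=\operatorname{expit}(\eta)$ and $f(\eta)=e^{-\eta}$ satisfy $|(\log|f'|)'|\le1$. For $|u|\le\rho$, the ratio of chord slope to tangent slope is $\int_0^1 f'(\eta+su)/f'(\eta)\,ds$. It is therefore at most $e^\rho$ and at least $\int_0^1e^{-s\rho}ds$. The last integral is at least $1/(1+\rho)$ because $e^{-\rho}\le1/(1+\rho)$.

Let $\tilde H$ and $\tilde g$ be $H$ and $g$ with their $i$th terms multiplied by $k_i$ and $l_i$, respectively. Summing (B.2) gives the identities

$$S(\beta+t)=S-\tilde Ht,\qquad \langle\delta_iw_i(\beta+t)e_i\rangle=U-\tilde g^Tt. \tag{B.3}$$

The terms of $H$ are positive semidefinite, so the least eigenvalue of $\tilde H$ is at least $\lambda/(1+\rho)$. Hence

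$$t^TS(\beta+t)\le\|t\|\,\|S\|-\frac{\lambda\|t\|^2}{1+\rho}=\frac{\lambda\|t\|}{M}\Big(\varepsilon-\frac{\rho}{1+\rho}\Big). \tag{B.4}$$

**Step 3: Elimination of $\hat\beta$.** The right side of (B.4) is negative on the sphere $\rho=1$. The maximum of $\ell(\beta+t)$ over the ball $\rho\le1$ is therefore interior, and a root exists.

Now let $\hat\beta=\beta+t$ be any root. The first identity in (B.3) gives $t=\tilde H^{-1}S$. The second then gives (2.3.1):

$$\hat\mu^{ALP}-\mu=\frac{U-\tilde b^TS}{\tilde W},\qquad \tilde b=\tilde H^{-1}\tilde g,\qquad \tilde W=\langle\delta_iw_i(\hat\beta)\rangle. \tag{B.5}$$

At a root, (B.4) forces $\rho/(1+\rho)\le\varepsilon$, so $\rho\le2\varepsilon=o_p(1)$. All the factors $k_i$, $l_i$ and $w_i(\hat\beta)/w_i$ are thus within $e^\rho-1=o_p(1)$ of one.

The average norms of the terms of $H$, $g$ and $W$ have the bounded expectations $\langle p_i\|x_i\|^2\rangle$, $\langle|e_i|\,\|x_i\|\rangle$ and $1$, so they are $O_p(1)$. It follows that $\tilde H-H$, $\tilde g-g$ and $\tilde W-W$ are $o_p(1)$. By (B.1) and C4, $\tilde W=1+o_p(1)$ and $\tilde b=b+o_p(1)$, with $b$ bounded. Substituting in (B.5),

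$$\hat\mu^{ALP}-\mu=U-b^TS+o_p(N^{-1/2})=O_p(N^{-1/2}).$$

This is (2.3.2), with $L=U-b^TS$ of mean zero.

**Step 4: Variance.** Since $w_i=q_i/p_i$,

$$L=\Big\langle\delta_iq_i\Big(\frac{e_i}{p_i}-b^Tx_i\Big)\Big\rangle+b^T\langle a_ip_ix_i\rangle.$$

By A3 and C5, the $N$ cohort terms and the survey term are pairwise uncorrelated. The survey term has variance $b^TDb$, and

$$Var(\delta_iq_i)=\pi_iq_i\,(q_i-\pi_iq_i)=p_i(1-2p_i).$$

Adding the variances gives (2.3.3). ∎

## C. Why Both Parts of (A.1) Are Needed

This appendix concerns only the reading of C3 and is not used in the proof.

Let the scalar $x_i=y_i$ take each value $k=1,2,3,4$ on a quarter of the population. Let units participate independently with rate $2^{-x_i}$, so that $\beta=-\log2$ and $p_i=1/(1+2^{x_i})$.

Fix an integer vector $v$ with $\sum_kv_k=\sum_kkv_k=0$ and a small rational $\tau>0$. For $N$ running through suitable multiples, split the population into two halves in which the value $k$ has relative frequency $1/4\pm\tau v_k$. Choose one half as $s_p$ by an independent fair coin. Then $d_i=2$, and for any function $r$ of $x$,

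$$\Delta(r)=\pm\tau\sum_kv_kr(k).$$

In particular $\Delta(x)=\Delta(y)=0$. Conditions A1–A3, C1, C2, C4 and C5 also hold.

*The first part.* Take $v=(1,-2,1,0)$. The values of $px$ are $1/3,\ 2/5,\ 1/3,\ 4/17$, so $|S(\beta)|\to2\tau/15$ in probability. Since $|S'(\theta)|\le12$, any root satisfies $|\hat\beta-\beta|\ge|S(\beta)|/12$ and so stays away from $\beta$.

The cohort mean with weights $w_i(\beta+t)$ is nonincreasing in $t$. For fixed $t$ it converges in probability to $\sum_kke^{-tk}/\sum_ke^{-tk}$, which is strictly decreasing and equals $\mu$ at $t=0$. Hence $\hat\mu^{ALP}$ is inconsistent.

The same argument applies whenever $\Delta(px)\ne0$. The next example shows that $v$ can be adjusted to make $\Delta\{p(1-p)x^2\}$ vanish while $\Delta(px)$ remains nonzero. Thus the second part of (A.1) alone does not suffice.

*The second part.* Take $v=(4,-25,38,-17)$. Now $\Delta(px)=0$ and $D=0$, but $\Delta\{p(1-p)x^2\}=\pm184\tau/51$. Hence

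$$H=(1\pm\kappa)\langle p_ix_i^2\rangle+o_p(1),$$

where $\kappa$ is a fixed positive multiple of $\tau$. Conditionally on the coin, Appendix B applies with $b/(1\pm\kappa)$ in place of $b$, and here $b>0$.

Put $Q(c)=\langle p_i(1-2p_i)(e_i/p_i-cx_i)^2\rangle$. This quadratic does not depend on $N$ and has a positive leading coefficient. The linear term has variance

$$\frac1{2N}\Big\{Q\Big(\frac b{1+\kappa}\Big)+Q\Big(\frac b{1-\kappa}\Big)\Big\},$$

whereas (2.3.3) gives $Q(b)/N$. The displayed expression is a rational function of $\kappa$ with a pole at $1$, so the two agree for only finitely many $\kappa$. For every other small rational $\tau$, the variance formula fails.
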